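\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Exact comparison for upper tail probabilities of\\ Weibull-type random series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{X_n\}$ be i.i.d.\ nonnegative random variables with a smooth Weibull-type tail of index $p>1$. We compare the upper tails of $\sum a_nX_n$ and $\sum b_nX_n$ at the exact level, for normalized non-increasing summable weights such that $\prod_n\max(1,ta_n)/\max(1,tb_n)$ is regularly varying in $t$. This extends the Gaussian comparison theorems of Gao, Liu and Yang and weakens their condition on the weights. For absolute values of standard Gaussian variables, under a one-sided interlacing assumption, the new condition is also necessary for the ratio of the tails to have a finite positive limit. We then determine which laws in our class satisfy the scaling conjecture of Gao, Liu and Yang, read with one scaling function for each law. It holds for the Weibull laws of index $p>1$ and fails, for example, for the tail $e^{-x^2/2-x}$.
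\end{abstract}

\noindent\textit{Keywords and phrases}: tail probability, random series, comparison theorem, regular variation

\noindent\textit{AMS subject classifications}: 60F10; 60G50; 40E05

\section{Introduction}
Consider the random series $S_a=\sum_{n=1}^\infty a_nX_n$, where $X,X_1,X_2,\dots$ are i.i.d.\ nonnegative random variables and $a=\{a_n\}$ is a \emph{weight sequence}, that is, a positive, non-increasing and summable sequence. The main example is $X=|\xi|^k$. In applications the weights are often known only approximately, so one wants to know how the tails change when $a$ is replaced by a simpler sequence $b$. For small deviations this question was studied by Li \cite{Li}. Gao, Hannig and Torcaso \cite{GHT} showed, under mild assumptions on $X$, that the ratio of the two probabilities tends to a power of $\prod a_n/b_n$ whenever this product converges; see also \cite{Rozovsky}.

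The upper tail was treated by Gao, Liu and Yang \cite{GLY}, who started from an asymptotic formula of Lifshits \cite{Lifshits}. For $X=|\xi|$ with $\xi$ distributed as $N(\alpha,\beta^2)$, and for $\|a\|_2=\|b\|_2=1$, they proved that
\begin{equation}\label{gly}
\frac{\PP\{S_a\ge r\beta+|\alpha|\,\|a\|_1\}}{\PP\{S_b\ge r\beta+|\alpha|\,\|b\|_1\}}
\end{equation}
tends to $1$ as $r\to\infty$, provided that
\begin{equation}\label{glycond}
\sum_{n=1}^\infty\Big(1-\frac{a_n}{b_n}\Big)\quad\text{and}\quad\sum_{n=1}^\infty\Big(1-\frac{a_n}{b_n}\Big)^2\quad\text{converge.}
\end{equation}
For non-Gaussian laws with $\log\PP\{X\ge x\}\sim-cx^p$ they compared only the logarithms of the tails. They conjectured that for general laws, under suitable conditions on the weights,
\begin{equation}\label{conj}
\PP\big\{S_a\ge h(rf(a)+g(a))\big\}\sim\PP\big\{S_b\ge h(rf(b)+g(b))\big\}\qquad\text{as }r\to\infty,
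\end{equation}
where $h(r)\to\infty$ and the coefficients $f(a),g(a)$ depend only on $a$ and on the law of $X$.

We use the following notation. We fix $p>1$, put $q=p/(p-1)$, and call $a$ \emph{normalized} if $\|a\|_q=(\sum a_n^q)^{1/q}=1$. We write
\[
\Lambda(t)=\log\EE e^{tX},\qquad\Lambda_a(t)=\sum_n\Lambda(ta_n),\qquad I_a(r)=\sup_{t\ge0}\{tr-\Lambda_a(t)\},
\]
and $t_a(r)$ denotes the solution of $\Lambda_a'(t)=r$ for large $r$. The standard Gaussian density and distribution function are $\phi$ and $\Phi$. A convergent product always has its limit in $(0,\infty)$.

We study two questions. The first is the exact comparison for the laws with
\[
\PP\{X\ge x\}=\ell(x)x^\gamma\exp\{-cx^p+\text{finitely many lower powers of }x\},
\]
where $\ell$ tends smoothly to a positive limit; see condition (W) below. In place of (\ref{glycond}) we assume only that, for normalized $a$ and $b$, the function
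\begin{equation}\label{R}
R(t)=\prod_{n=1}^\infty\frac{\max(1,ta_n)}{\max(1,tb_n)}
\end{equation}
is regularly varying at infinity with some index $\theta\in\RR$. This holds with $\theta=0$ if $\prod a_n/b_n$ converges, and so in particular under (\ref{glycond}); see the Appendix. The comparison is Theorem \ref{main}. It gives more than \cite{GLY} even for Gaussian variables: the ratio (\ref{gly}) tends to $1$ for every $\theta$ if $\alpha\ne0$, and to $2^\theta$ if $\alpha=0$. Theorem \ref{converse} is the converse of the last statement under a one-sided interlacing assumption.

The second question is the conjecture (\ref{conj}), where we require $h$ to depend only on the law of $X$. Theorem \ref{class} lists the laws satisfying (W) for which it holds whenever the product of the ratios of the normalized weights converges. For every other law satisfying (W) it fails, even for normalized weights that differ in finitely many terms and even if $h$ is allowed to be arbitrarily irregular.

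Tails of a single sum of Weibull-type variables have been studied by Rootz\'en \cite{Rootzen}, by Balkema, Kl\"uppelberg and Resnick \cite{BKR}, and by Asmussen, Hashorva, Laub and Taimre \cite{AHLT}. Kl\"uppelberg and Lindner \cite{KL} obtained a saddlepoint formula for infinite series of variables with a bounded density. Our Lemma \ref{saddle} is a version of that formula and uses the exponential tilting method of \cite{BKR,KL}; we include a short proof under our assumptions. The use of bounded variation to compare two Laplace transforms comes from \cite{GHT,GLY}. Here it is applied to the counting functions of the weights instead of the ratios $a_n/b_n$ (Lemma \ref{weights}). The negative part of Theorem \ref{class} rests on an order property of the affine group (Lemma \ref{three}).

\section{Exact comparisons for Weibull-type random series}

\subsection{The main results}
For a function of a positive variable $x$, let $\partial=x\,d/dx$. Let $\mathcal B$ be the class of functions $F$ that are $C^2$ on some half-line $[x_0,\infty)$ and satisfy $\int_{x_0}^\infty(|\partial F|+|\partial^2F|)\,dx/x<\infty$. Such a function has a finite limit $F(\infty)$, and $\partial F\to0$. Our assumption on $X\ge0$ is that for all large $x$
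\begin{equation}\tag{W}
\PP\{X\ge x\}=\ell(x)x^\gamma e^{-\psi(x)},\qquad\psi(x)=cx^p+\sum_{i=1}^mc_ix^{p_i},
\end{equation}
where $c>0$, $p>1$, $m\ge0$, $0<p_i<p$, $c_i,\gamma\in\RR$, $\ell\in\mathcal B$ and $\ell(\infty)>0$.

For large $t$ let $y=y(t)$ be the large solution of $\psi'(y)=t$, and put $\psi^*(t)=ty-\psi(y)$ and $y_0=(t/(cp))^{q-1}$. By the analytic implicit function theorem, $y/y_0$ and $\psi^*(t)/y_0^p$ are convergent power series in the small quantities $y_0^{p_i-p}$. Hence, for some $\eta>0$,
\begin{equation}\label{psistar}
\psi^*(t)=dt^q+\sum_{\rho\in E}d_\rho t^\rho+d_0+O(t^{-\eta}),\qquad\log(y/y_0)=O(t^{-\eta}),
\end{equation}
and both error terms keep their order when $\partial$ or $\partial^2$ is applied. Here $d=(cp)^{1-q}/q$, the set $E\subset(0,q)$ is finite, and $d_\rho\ne0$ for $\rho\in E$. If $\psi(x)=cx^p$, then $E$ is empty and $d_0=0$. We set
\begin{gather*}
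\tau(r)=cp\,r^{p-1},\qquad\kappa=(q-1)(\gamma+p/2),\\
K=\ell(\infty)e^{d_0}\sqrt{2\pi(q-1)}\,(cp)^{(1-q)(\gamma+1/2)}.
\end{gather*}

\begin{theorem}\label{main}
Assume {\rm(W)}. Let $a,b$ be normalized weight sequences such that the function $R$ in (\ref{R}) is regularly varying with index $\theta$. Then $\Delta(\rho)=\sum_n(a_n^\rho-b_n^\rho)$ converges for every $\rho>0$. Put $H(t)=\sum_{\rho\in E}d_\rho\Delta(\rho)t^\rho$. As $r\to\infty$, with $t=t_b(r)$,
\begin{equation}\label{mainformula}
\frac{\PP\{S_a\ge r+H'(t)\}}{\PP\{S_b\ge r\}}\sim K^\theta R(\tau(r))^\kappa\,e^{H(t)-tH'(t)}.
\end{equation}
If $H\not\equiv0$, then $\log(\PP\{S_a\ge r\}/\PP\{S_b\ge r\})\sim H(\tau(r))$. In particular, $\PP\{S_a\ge r\}\sim\PP\{S_b\ge r\}$ if and only if $\Delta(\rho)=0$ for all $\rho\in E$ and $K^\theta R(t)^\kappa\to1$ as $t\to\infty$.
\end{theorem}

The point $t_b(r)$ drops out of (\ref{mainformula}) when $E\subset\{1\}$. This happens in the following cases.

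\begin{cor}\label{examples}
Let $a,b$ be normalized weight sequences.
\begin{enumerate}
\item[\rm(i)] Let $X=|\xi|$ with $\xi$ distributed as $N(\alpha,\beta^2)$, and let $R$ be regularly varying with index $\theta$. Then (\ref{gly}) tends to $1$ if $\alpha\neq0$, and to $2^\theta$ if $\alpha=0$.
\item[\rm(ii)] Let $X=|Z|^k$ with $Z$ standard Gaussian and $0<k<2$, so that $q=2/(2-k)$. If $R$ is regularly varying with index $\theta$, then $\PP\{S_a\ge r\}\sim(2/\sqrt{2-k})^\theta\,\PP\{S_b\ge r\}$.
\item[\rm(iii)] Let {\rm(W)} hold with $\psi(x)=cx^p$. If $\prod a_n/b_n$ converges, then
\[
\PP\{S_a\ge r\}\sim\Big(\prod_{n=1}^\infty\frac{a_n}{b_n}\Big)^{\kappa}\,\PP\{S_b\ge r\}.
\]
For the Weibull tail $e^{-cx^p}$ the exponent is $\kappa=q/2$.
\end{enumerate}
\end{cor}

The next theorem shows that regular variation of $R$ is the right condition in the standard Gaussian case. Its interlacing assumption cannot be dropped; see the Appendix.

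\begin{theorem}\label{converse}
Let $X=|Z|$ with $Z$ standard Gaussian. Let $a,b$ be weight sequences with $\|a\|_2=\|b\|_2=1$ such that $a_n\ge b_{n+n_0}$ for a fixed $n_0\ge0$ and all large $n$. Then, for $\theta\in\RR$,
\[
\lim_{r\to\infty}\frac{\PP\{S_a\ge r\}}{\PP\{S_b\ge r\}}=2^\theta
\]
if and only if $R$ is regularly varying with index $\theta$. In particular, the two tails are equivalent if and only if $R$ is slowly varying.
\end{theorem}

\subsection{Proofs of Theorem \ref{main} and Theorem \ref{converse}}
The first lemma is Laplace's method with control of two derivatives of the remainder. Its proof is postponed to the end of the section.

\begin{lemma}\label{laplace}
Assume {\rm(W)} and define $G$ on $(0,\infty)$ by
\begin{equation}\label{Lambda}
\Lambda(t)=dt^q+\sum_{\rho\in E}d_\rho t^\rho+\kappa\log^+t+G(t).
\end{equation}
Then $G\in\mathcal B$, $G(\infty)=\log K$, and $\Lambda''(t)\sim dq(q-1)t^{q-2}$. Moreover, the functions
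\[
\phi_t(z)=t\sqrt{\Lambda''(t)}\,e^{tx-\Lambda(t)}\PP\{X\ge x\},\qquad x=\Lambda'(t)+z\sqrt{\Lambda''(t)},
\]
are bounded uniformly in $z\in\RR$ and large $t$, and $\phi_t\to\phi$ locally uniformly as $t\to\infty$.
\end{lemma}

\begin{lemma}[cf.\ \cite{KL}]\label{saddle}
Assume {\rm(W)}. For every weight sequence $a$, as $t,r\to\infty$,
\begin{gather}
\Lambda_a''(t)\sim dq(q-1)\|a\|_q^q\,t^{q-2},\qquad I_a'(r)=t_a(r)\sim\|a\|_q^{-p}\tau(r),\label{second}\\
\PP\{S_a\ge r\}\sim(2\pi qI_a(r))^{-1/2}e^{-I_a(r)}.\label{sp}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma \ref{laplace}, $x^2\Lambda''(x)\le C(x+x^q)$ for $x>0$. So $t^{2-q}a_n^2\Lambda''(ta_n)\le C(a_n+a_n^q)$ for $t\ge1$, and dominated convergence gives the first relation in (\ref{second}). The second follows by integration and inversion. For $t=t_a(r)$ we also get $t^2\Lambda_a''(t)\sim(q-1)tr\sim qI_a(r)$.

Put $Y=S_a-a_1X_1$, and let $\EE_t$ denote expectation with respect to the density $e^{tY}/\EE e^{tY}$. Let $\sigma_1^2=a_1^2\Lambda''(a_1t)$ and $\sigma_2^2=\Lambda_a''(t)-\sigma_1^2$. Apply (\ref{second}) to $(a_2,a_3,\dots)$. It shows that $\sigma_2/\sigma_1$ has a finite limit $\lambda$ and that $t\sigma_2\to\infty$. With Taylor's formula it also gives
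\[
\log\EE_t\exp\{z(Y-\EE_tY)/\sigma_2\}\to z^2/2\qquad(z\in\RR).
\]
Thus $(Y-\EE_tY)/\sigma_2$ is asymptotically standard Gaussian under $\EE_t$. Now take $t=t_a(r)$, so that $r=a_1\Lambda'(a_1t)+\EE_tY$. Conditioning on $Y$ and using Lemma \ref{laplace}, we obtain
\[
t\sigma_1e^{I_a(r)}\PP\{S_a\ge r\}=\EE_t\,\phi_{a_1t}\Big(-\frac{Y-\EE_tY}{\sigma_1}\Big)\to\EE\phi(\lambda Z)=\frac1{\sqrt{2\pi(1+\lambda^2)}}.
\]
Since $t^2\sigma_1^2(1+\lambda^2)\sim qI_a(r)$, this is (\ref{sp}).
\end{proof}

We record two consequences. If $x,x'\to\infty$, then by (\ref{sp})
\begin{equation}\label{equiv}
\PP\{S_a\ge x'\}\sim\PP\{S_b\ge x\}\quad\Longleftrightarrow\quad I_a(x')-I_b(x)\to0.
\end{equation}
Next, the definition of $I_a$ and $I_b$ as suprema gives
\begin{equation}\label{sandwich}
(\Lambda_a-\Lambda_b)(t_a(r))\le I_b(r)-I_a(r)\le(\Lambda_a-\Lambda_b)(t_b(r)).
\end{equation}
Both $t_a(r)$ and $t_b(r)$ run through all large numbers. Hence, for normalized $a,b$ and $\lambda\in\RR$,
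\begin{equation}\label{criterion}
\frac{\PP\{S_a\ge r\}}{\PP\{S_b\ge r\}}\to e^\lambda\quad\Longleftrightarrow\quad\Lambda_a(t)-\Lambda_b(t)\to\lambda.
\end{equation}

We now turn to the weights. Let $N_a(s)=\#\{n:a_n>e^{-s}\}$ and $D=N_a-N_b$. Then $\log R(e^s)=\int_{-\infty}^sD$. Therefore $R$ is regularly varying with index $\theta$ if and only if
\begin{equation}\label{average}
\int_s^{s+\delta}D\to\theta\delta\qquad\text{as }s\to\infty,\text{ for every }\delta>0.
\end{equation}
By the uniform convergence theorem \cite[Theorem 1.2.1]{BGT}, this convergence is then uniform in $\delta\in[0,1]$.

\begin{lemma}\label{weights}
Let $a,b$ be weight sequences such that $R$ is regularly varying with index $\theta$. Let $\zeta$ be integrable and of bounded variation on $\RR$, and put $F(x)=\int_{-\infty}^{\log x}\zeta$. Then $\sum_n[F(ta_n)-F(tb_n)]$ converges for every $t>0$, and its sum tends to $\theta F(\infty)$ as $t\to\infty$.
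\end{lemma}

\begin{proof}
For $j\in\mathbb Z$ let $\zeta_j=\sup_{[j,j+1]}|\zeta|+\operatorname{Var}_{[j,j+1]}\zeta$. Then $\sum_j\zeta_j\le\|\zeta\|_{L^1}+2\operatorname{Var}\zeta<\infty$. For locally integrable $\Psi$, integration by parts gives
\begin{equation}\label{parts}
\Big|\int_j^{j+1}\zeta\Psi\Big|\le\zeta_j\sup_{0\le\delta\le1}\Big|\int_j^{j+\delta}\Psi\Big|.
\end{equation}
With $D_N=\min(N,N_a)-\min(N,N_b)$ and $t=e^s$, we have
\begin{equation}\label{partial}
\sum_{n=1}^N[F(ta_n)-F(tb_n)]=\sum_{j\in\mathbb Z}\int_j^{j+1}\zeta(u)D_N(s-u)\,du.
\end{equation}
The function $D$ is locally bounded and vanishes near $-\infty$. So by the uniformity in (\ref{average}) there is $M<\infty$ with $|\int_VD|\le M$ for all intervals $V$ of length at most $1$.

Let $u_N\le v_N$ be the two numbers $-\log a_N$ and $-\log b_N$. Then $D_N=D$ on $(-\infty,u_N]$ and $D_N=0$ on $(v_N,\infty)$. On $(u_N,v_N]$ one of the counting functions stays at least $N$ and the other stays below $N$, so there $D$ has constant sign and $|D_N|\le|D|$. It follows that $|\int_VD_N|\le2M$.

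By (\ref{parts}), the $j$th term on the right of (\ref{partial}) is at most $2M\zeta_j$ in absolute value, for all $N$ and $s$. For large $N$ it equals $\int_j^{j+1}\zeta(u)D(s-u)\,du$. This integral tends to $\theta\int_j^{j+1}\zeta$ as $s\to\infty$, by (\ref{average}) and (\ref{parts}) with $\Psi(u)=D(s-u)-\theta$. Dominated convergence, first in $N$ and then in $s$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{weights} with $F(x)=\min(1,x)^\rho$ and $t=1$ shows that $\Delta(\rho)$ converges.

The lemma also applies to the function $G$ in (\ref{Lambda}), with $\zeta(u)=e^uG'(e^u)$. Indeed, $\Lambda$ is smooth on $\RR$ and $\Lambda(0)=0$. So $G(0+)=0$, the function $\zeta$ is smooth except for a jump at $0$, and $\zeta,\zeta'$ decay exponentially at $-\infty$. They are integrable at $+\infty$ because $G\in\mathcal B$. Summing (\ref{Lambda}) therefore gives
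\begin{equation}\label{difference}
\Lambda_a=\Lambda_b+H+U,\qquad U(t)=\kappa\log R(t)+\theta\log K+o(1).
\end{equation}

Let $t=t_b(r)$, $x=r+H'(t)$ and $t'=t_a(x)$. By (\ref{second}), $x\sim r$ and $t'\sim t\sim\tau(r)$. Since $R$ is regularly varying, both $U(t)$ and $U(t')$ equal $U(\tau(r))+o(1)$. The function $F=\Lambda_b+H$ is convex on a half-line by (\ref{second}), and $F'(t)=x$. Hence
\[
tx-F(t)-U(t)\le I_a(x)=t'x-F(t')-U(t')\le tx-F(t)-U(t').
\]
As $tx-F(t)=I_b(r)+tH'(t)-H(t)$, we get
\[
I_b(r)-I_a(x)=H(t)-tH'(t)+U(\tau(r))+o(1).
\]
Together with (\ref{sp}) and $I_a(x)\sim I_b(r)$, this proves (\ref{mainformula}).

If $H\not\equiv0$, then $H$ is asymptotic to a nonzero multiple of a positive power of $t$, while $U(t)=O(\log t)$. So (\ref{sandwich}) gives $I_b(r)-I_a(r)\sim H(\tau(r))$. The remaining assertions follow from (\ref{sp}) and (\ref{mainformula}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
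We have $1-\Phi(z)=z^{-1}\phi(z)\int_0^\infty e^{-u-u^2/(2z^2)}du$ for $z>0$, and the integral is a smooth function of $z^{-2}\in[0,1]$. It follows that for $\xi$ distributed as $N(\alpha,\beta^2)$ and $0<k<2$, the variable $|\xi|^k$ satisfies (W) with
\begin{equation}\label{gausspsi}
p=2/k,\qquad\gamma=-p/2,\qquad\psi(x)=\big(x^p-2|\alpha|x^{p/2}\big)/(2\beta^2).
\end{equation}
Here $\ell$ is a smooth function of $x^{-1/k}$ near $0$, plus, when $\alpha\neq0$, a term that decays with its derivatives faster than any power. In particular $\kappa=0$.

If $\alpha=0$, then $E=\emptyset$ and $\ell(\infty)=2\beta/\sqrt{2\pi}$, which gives $K=2/\sqrt{2-k}$. If $\alpha\ne0$ and $k=1$, then $\psi^*(t)=\beta^2t^2/2+|\alpha|t+\alpha^2/(2\beta^2)$ and $\ell(\infty)=\beta\phi(\alpha/\beta)$. In this case $K=1$ and $H(t)=|\alpha|(\|a\|_1-\|b\|_1)t$. Now (i) and (ii) follow from (\ref{mainformula}). In (iii) we have $E=\emptyset$, and $R(t)\to\prod a_n/b_n$ by (\ref{products}) in the Appendix.
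\end{proof}

For the converse we need Wiener's second Tauberian theorem. Let $\mathcal M$ be the class of continuous functions $\zeta$ on $\RR$ with $\sum_j\max_{[j,j+1]}|\zeta|<\infty$.

\begin{lemma}[\cite{Wiener}; see also {\cite[Chapter II]{Korevaar}}]\label{wiener}
Suppose that $\zeta\in\mathcal M$ has a Fourier transform without real zeros, that $\sup_s\int_s^{s+1}|D|<\infty$, and that $(\zeta*D)(s)\to\theta\int\zeta$ as $s\to\infty$. Then $(\zeta_1*D)(s)\to\theta\int\zeta_1$ for every $\zeta_1\in\mathcal M$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{converse}]
Sufficiency is part of Corollary \ref{examples}. Suppose that the ratio tends to $2^\theta$. Here $\Lambda(t)=t^2/2+\log(2\Phi(t))$. Put $\zeta(u)=e^u\phi(e^u)/\Phi(e^u)$. This is a positive function in $\mathcal M$ with integral $\log2$. By Tonelli's theorem, $\Lambda_a(e^s)=e^{2s}/2+(\zeta*N_a)(s)$, and similarly for $b$. So (\ref{criterion}) gives $\zeta*D\to\theta\int\zeta$.

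The interlacing assumption implies $D+C\ge0$ for some constant $C$. The function $\zeta*(D+C)$ is bounded near $+\infty$, and $\min_{[-1,0]}\zeta>0$. Hence $\sup_s\int_s^{s+1}|D|<\infty$.

We show that the Fourier transform of $\zeta$ has no real zeros. Craig's formula \cite{Craig} states that
\[
1-\Phi(x)=\frac1\pi\int_0^{\pi/2}\exp\Big\{-\frac{x^2}{2\sin^2u}\Big\}du,\qquad x\ge0.
\]
Inserting it in $1/\Phi=\sum_{j\ge0}(1-\Phi)^j$, we find a positive measure $\mu$ on $(1,\infty)$ such that
\[
\frac{\phi(x)}{\Phi(x)}=\phi(x)+\int\lambda\phi(\lambda x)\,\mu(d\lambda),\qquad x\ge0.
\]
Integration over $x>0$ shows that the total mass of $\mu$ is $2\log2-1<1$. Consequently, for real $\omega$,
\[
\int_\RR e^{i\omega u}\zeta(u)\,du=\int_0^\infty x^{i\omega}\frac{\phi(x)}{\Phi(x)}\,dx=\frac{2^{i\omega/2}}{2\sqrt\pi}\,\Gamma\Big(\frac{1+i\omega}2\Big)\Big(1+\int\lambda^{-i\omega}\mu(d\lambda)\Big)\ne0.
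\]
Thus Lemma \ref{wiener} applies. Since $D+C\ge0$, we may approximate the indicator of $[-\delta,0]$ from above and below by continuous functions of compact support. This gives (\ref{average}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{laplace}]
We use $y$ as the independent variable, with $t=\psi'(y)$ and $y$ large. The positive constants $C,\varepsilon,\eta$ may change from line to line. Define $J(y)$ by
\begin{equation}\label{J}
e^{\Lambda(t)}=1+t\int_0^\infty e^{tx}\PP\{X\ge x\}\,dx=t\,y^{1+\gamma-p/2}e^{\psi^*(t)}J(y).
\end{equation}
Write $x=y(1+v)$ and $v=wy^{-p/2}$. For $|v|\le1/2$, Taylor's formula gives
\begin{equation}\label{Q}
tx-\psi(x)-\psi^*(t)=-w^2Q,\qquad Q=y^{2-p}\int_0^1(1-s)\psi''(y+syv)\,ds.
\end{equation}
Here $Q$ is a smooth function of $v$ and of the quantities $y^{p_i-p}$. It satisfies $Q\ge\varepsilon$, and it equals $cp(p-1)/2$ when all its arguments vanish. We also have
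\begin{equation}\label{far}
e^{tx-\psi^*(t)}\PP\{X\ge x\}\le\exp\{-\varepsilon y^{p-1}|x-y|\}\qquad(x\ge0,\ |x-y|\ge y/4).
\end{equation}
For $x$ above a fixed large $x_0$, this follows from (\ref{Q}) at $v=\pm1/4$ and the convexity of $\psi$; the factor $\ell(x)x^\gamma$ is absorbed by decreasing $\varepsilon$. For $x\le x_0$ it follows from $t=O(y^{p-1})$ and $\psi^*(t)\asymp y^p$.

Let $\chi$ be smooth, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. Put
\[
J_1(y)=\int_\RR\ell(x)\,\Omega(y,w)\,dw,\qquad\Omega(y,w)=\chi(v)(1+v)^\gamma e^{-w^2Q}.
\]
Then
\[
J-J_1=y^{p/2-1-\gamma}\Big[\frac{e^{-\psi^*(t)}}t+\int_0^\infty\big(1-\chi(x/y-1)\big)e^{tx-\psi^*(t)}\PP\{X\ge x\}\,dx\Big].
\]
Differentiation in $y$ at fixed $x$ produces only factors of polynomial size in $x$ and $y$. So by (\ref{far}), $J-J_1$ and its first two derivatives are $O(e^{-\varepsilon y^p})$. Dominated convergence in $J_1$ now gives
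\begin{equation}\label{Jlimit}
J(y)\to\ell(\infty)\sqrt{2\pi/(cp(p-1))}.
\end{equation}

We differentiate $J_1$ with $\partial=y\,d/dy$ at fixed $w$. Then $\partial v=-pv/2$, so $\partial\log x$ and $\partial^2\log x$ are bounded for $|v|\le1/2$. Every term of $\partial\Omega$ and $\partial^2\Omega$ contains a factor $v=wy^{-p/2}$ or $y^{p_i-p}$, so $|\partial\Omega|+|\partial^2\Omega|\le Cy^{-\eta}e^{-\varepsilon w^2}$. With $\omega(x)=x|\ell'(x)|+x^2|\ell''(x)|$, we obtain
\begin{equation}\label{derivatives}
|\partial J|+|\partial^2J|\le Cy^{-\eta}+Cy^{p/2-1}\int_{y/2}^{3y/2}\omega(x)\,e^{-\varepsilon y^{p-2}(x-y)^2}dx.
\end{equation}
For large $x$,
\[
\int_{2x/3}^{2x}y^{p/2-1}e^{-\varepsilon y^{p-2}(x-y)^2}\frac{dy}y\le\frac Cx .
\]
Since $\int^\infty\omega(x)\,dx/x<\infty$, Tonelli's theorem shows that $J\in\mathcal B$. Dropping the exponential in (\ref{derivatives}) also gives $\partial^2J=O(y^{p/2})$.

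These two properties pass to $\log J$, because $J(\infty)>0$ and $\partial J$ is bounded. By (\ref{psistar}) they are preserved when the variable is changed from $y$ to $t$. Now take logarithms in (\ref{J}) and use (\ref{psistar}), (\ref{Jlimit}) and the identity $1+(q-1)(1+\gamma-p/2)=\kappa$. We find that $G\in\mathcal B$, $G(\infty)=\log K$ and $t^2G''(t)=O(t^{q/2})$. As $(\psi^*)'(t)=y$, it follows that
\[
\Lambda''(t)\sim dq(q-1)t^{q-2}\sim\frac{y^{2-p}}{cp(p-1)},\qquad\Lambda'(t)=y+O(1/t)=y+o(y^{1-p/2}).
\]

Finally, the point $x=\Lambda'(t)+z\sqrt{\Lambda''(t)}$ corresponds to $w=z/\sqrt{cp(p-1)}+o(1)$, locally uniformly in $z$. If $|v|\le1/2$, then (\ref{J}) and (\ref{Q}) give
\[
\phi_t(z)=\frac{\sqrt{\Lambda''(t)}}{y^{1-p/2}}\cdot\frac{\ell(x)(1+v)^\gamma e^{-w^2Q}}{J(y)}.
\]
This is bounded, and it tends to $\phi(z)$ locally uniformly. For all other $x$ the value $\phi_t(z)$ is uniformly small, by (\ref{far}) if $x\ge0$ and by $e^{tx}\le1$ if $x<0$.
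\end{proof}

\section{Comparison after scaling}
The conjecture in \cite{GLY} does not specify its conditions on the weights, so we first make it precise. Let $\mathcal P$ be a family of pairs of weight sequences. For a given law of $X$, we say that \emph{the conjecture holds on $\mathcal P$} if there are a function $h$ with $h(r)\to\infty$ and numbers $f(a)>0$, $g(a)\in\RR$ such that (\ref{conj}) is true for all $(a,b)\in\mathcal P$. No regularity of $h$, $f$ or $g$ is required.

Write $\bar a=a/\|a\|_q$. Let $\mathcal P_{\rm prod}$ consist of the pairs for which $\prod\bar a_n/\bar b_n$ converges. Let $\mathcal P_{\rm fin}$ consist of the pairs with $\bar a_n=\bar b_n$ for all large $n$. Conditions such as (\ref{glycond}) on $\bar a,\bar b$ define families between these two. The answer depends on the set of exponents
\[
\Sigma=E\quad\text{if }\kappa=0,\qquad\Sigma=E\cup\{0\}\quad\text{if }\kappa\ne0.
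\]

\begin{theorem}\label{class}
Assume {\rm(W)}. The following statements are equivalent.
\begin{enumerate}
\item[\rm(a)] The conjecture holds on $\mathcal P_{\rm prod}$.
\item[\rm(b)] The conjecture holds on $\mathcal P_{\rm fin}$.
\item[\rm(c)] Either $\Sigma\subset\{1\}$, or $\Sigma=\{\rho\}$ with $\rho<q/2$ and $\rho\le q-1$.
\end{enumerate}
In the first case of {\rm(c)} one can take $h(r)=r$. In the second one can take $h(r)=r^{1/\nu}$ with $\nu=(p-1)(q-\rho)$.
\end{theorem}

\begin{remark}
If $\psi(x)=cx^p$, then $\Sigma\subset\{0\}$ and the conjecture holds. This covers the Weibull laws of index $p>1$. For the tail $e^{-x^2/2-x}$ we have $\psi^*(t)=(t-1)^2/2$ and $\kappa=1$. So $\Sigma=\{0,1\}$ and the conjecture fails.
\end{remark}

\begin{remark}
Let $X=|\xi|^k$ with $\xi$ distributed as $N(\alpha,\beta^2)$, $\alpha\ne0$ and $0<k<2$. By (\ref{gausspsi}), $\psi^*(t)=dt^q+|\alpha|\beta^{-2}y_0^{p/2}+O(1)$, so $\Sigma=\{q/2\}=\{1/(2-k)\}$. Thus the conjecture holds only for $k=1$. For these laws the proof of failure below uses only eventually geometric sequences. Hence Proposition 2.5 of \cite{GLY}, which is stated there without proof and has the form (\ref{conj}) with $h(r)=r^k$, is not correct when $\alpha\ne0$ and $1<k<2$.
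\end{remark}

The obstruction is contained in the next lemma. We consider $C^1$ maps $T$, defined near $+\infty$, whose derivative has a limit in $(0,\infty)$. Their germs form a group under composition. We say that $T$ has \emph{order} $\omega$ if $T(x)-x\sim Cx^\omega$ with $C\ne0$. Given $h$ with $h(r)\to\infty$, we call $T$ \emph{$h$-affine} if there is an increasing affine map $A$ such that
\begin{equation}\label{haffine}
h(A(r))=T(h(r))+o\big(h(r)^{1-p}\big)\qquad\text{as }r\to\infty.
\end{equation}

\begin{lemma}\label{three}
The $h$-affine maps form a group. At most two numbers in $[1-p,1]$ occur as orders of its elements.
\end{lemma}

\begin{proof}
Relation (\ref{haffine}) implies $h(A(r))\asymp h(r)$, and $T,T^{-1}$ are Lipschitz near $+\infty$. It follows that the pairs $(A,T)$ satisfying (\ref{haffine}) are closed under composition and inversion.

We claim that if $T(x)\le x-\varepsilon x^{1-p}$ for some $\varepsilon>0$ and all large $x$, then $A(r)<r$ for all large $r$. Otherwise $A(r)\ge r$ for all large $r$, since $A$ is affine. Take $r_0$ large and put $x_j=h(A^j(r_0))$. All the points $A^j(r_0)$ lie in $[r_0,\infty)$, so $x_j\ge1$ and $x_{j+1}\le x_j-\frac\varepsilon2x_j^{1-p}$ for all $j$. This is impossible, and the claim follows.

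Suppose that pairs $(A_i,T_i)$, $i=1,2,3$, satisfy (\ref{haffine}) and have orders $1\ge\omega_1>\omega_2>\omega_3\ge1-p$. Passing to inverses, we may assume that $T_i(x)>x$ for large $x$. The claim applies to each $T_i^{-1}$. It also applies to $T_i^{-1}T_{i+1}^n$ for $i=1,2$ and $n\ge1$, because $T_{i+1}^n(x)=x+O(x^{\omega_{i+1}})$. Thus, for each $n$ and all large $r$,
\[
r<A_{i+1}^n(r)<A_i(r),\qquad i=1,2.
\]
Comparing slopes, we see that $A_2$ and $A_3$ have slope $1$. So they are translations by numbers $g_2$ and $g_3$ with $0<ng_3<g_2$ for every $n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
Clearly (a) implies (b). For the other implications we use the function $W(x)=\Lambda'(x)-dqx^{q-1}$. It is continuous on $[0,\infty)$, with $W(0)=\EE X>0$, and
\begin{equation}\label{Wsum}
\Lambda_a'(t)=dq\|a\|_q^q\,t^{q-1}+\sum_na_nW(ta_n).
\end{equation}
If $\Sigma=\{\rho\}$, then Lemma \ref{laplace} gives $W(x)=O(x^{\rho-1})$ as $x\to\infty$, and $W(x)\sim\rho d_\rho x^{\rho-1}$ if $\rho>0$.

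\medskip
\noindent\emph{(c) implies (a).}
The family $\mathcal P_{\rm prod}$ is an equivalence relation. Choose a normalized representative $b$ in each class, and let $a$ be a normalized member of that class. Let $\rho$ be the element of $\Sigma$, or $\rho=1$ if $\Sigma=\emptyset$. By (\ref{difference}) and (\ref{products}), there is a number $B=B(a)$ such that
\[
\Lambda_a(t)-\Lambda_b(t)=Bt^\rho+o(1).
\]
Put $\nu=(p-1)(q-\rho)$ and $g(a)=\nu(cp)^{\rho-1}B$. It is enough to prove that
\begin{equation}\label{goal}
\PP\{S_a\ge(x^\nu+g(a))^{1/\nu}\}\sim\PP\{S_b\ge x\}.
\end{equation}
Indeed, (\ref{conj}) then holds with $h(r)=r^{1/\nu}$ and, for general $a$, with $f(a)=\|a\|_q^\nu$ and $g(a)=\|a\|_q^\nu g(\bar a)$.

If $\rho=1$, then $\nu=1$ and (\ref{goal}) is (\ref{mainformula}). Otherwise $\rho\le q-1$ and $2\rho<q$. The sum in (\ref{Wsum}) is $o(1)$ if $\rho<1$ and $O(t^{\rho-1})$ if $\rho>1$. In both cases it is $o(t^{q-1-\rho})$. With $\tau=\tau(x)$, it follows that $t_a(x)$ and $t_b(x)$ both equal $\tau(1+o(\tau^{-\rho}))$. So (\ref{sandwich}) gives
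\[
I_b(x)-I_a(x)=B\tau^\rho+o(1).
\]
Let $x'=(x^\nu+g(a))^{1/\nu}$. We have $1-\nu=(p-1)(\rho-1)$ and $x^{-\nu}\asymp\tau^{\rho-q}=o(\tau^{-\rho})$. Hence $x'-x=B\tau^{\rho-1}(1+o(\tau^{-\rho}))$, and $I_a'=\tau(1+o(\tau^{-\rho}))$ between $x$ and $x'$. Therefore $I_a(x')-I_a(x)=B\tau^\rho+o(1)$, and (\ref{goal}) follows from (\ref{equiv}).

\medskip
\noindent\emph{(b) implies (c).}
Suppose that (b) holds and (c) fails. For $(a,b)\in\mathcal P_{\rm fin}$ put $T_{ab}=I_a^{-1}\circ I_b$. By (\ref{second}), $T_{ab}'\to\|a\|_q/\|b\|_q$. By (\ref{conj}) and (\ref{equiv}), there is an increasing affine $A$ with $I_a(h(A(r)))=I_b(h(r))+o(1)$. Since $I_a'(x)\asymp x^{p-1}$, the map $T_{ab}$ is $h$-affine. The pair $(2b,b)$ gives the map $x\mapsto2x$, of order $1$. We shall contradict Lemma \ref{three} by finding two further orders in $[1-p,1)$.

\smallskip
\emph{Step 1: each $\rho\in\Sigma$ gives the order $(p-1)(\rho-1)$.}
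Put $e_s(x)=x^s$ for $s>0$ and $e_0(x)=\log x$. On strictly decreasing positive strings $u$ of length $|\Sigma|+1$, consider the map
\[
u\mapsto\Big(\sum_ie_s(u_i)\Big)_{s\in\Sigma\cup\{q\}}.
\]
Its Jacobian is a nonzero multiple of the generalized Vandermonde determinant $\det(u_i^{s-1})\ne0$, so the map is open. Hence there are two strings $u,v$ whose images differ in the coordinate $s=\rho$ and in no other.

Let $w$ be any weight sequence whose terms are smaller than those of $u$ and $v$, for example a geometric one. The concatenations $a=(u,w)$ and $b=(v,w)$ have the same $l^q$ norm, and we normalize them by a common factor. Then $(a,b)\in\mathcal P_{\rm fin}$, and by (\ref{Lambda})
\begin{equation}\label{B}
\Lambda_a(t)-\Lambda_b(t)=Bt^\rho+o(1),\qquad B\ne0,
\end{equation}
where $B$ depends on $w$ only through $\|w\|_q$. By (\ref{sandwich}),
\[
I_a(T_{ab}(x))-I_a(x)=I_b(x)-I_a(x)\sim B\tau(x)^\rho.
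\]
Thus $T_{ab}(x)-x\sim B\tau(x)^{\rho-1}$, which is the stated order. It lies in $[1-p,1)$.

If $|\Sigma|\ge2$ we are done. It remains to treat $\Sigma=\{\rho\}$ with $\rho\ne1$, and with either $\rho\ge q/2$ or $q-1<\rho<q/2$.

\smallskip
\emph{Step 2: there are weight sequences $w,\tilde w$ with equal $l^q$ norms such that}
\begin{equation}\label{B1}
\Lambda_w'(t)-\Lambda_{\tilde w}'(t)\sim B_1t^{\sigma-1},\qquad B_1\ne0,\quad q-\rho\le\sigma<q.
\end{equation}
If $\rho\ge q/2$, take an eventually geometric pair from Step 1. By (\ref{Wsum}) and $W(x)\sim\rho d_\rho x^{\rho-1}$, it satisfies (\ref{B1}) with $\sigma=\rho$.

If $q-1<\rho<q/2$, then $0<\rho<q-\rho<1$. Take $\sigma\in(q-\rho,1)$ and $w_n=n^{-1/\sigma}$, and let $\tilde w$ be a geometric sequence with the same $l^q$ norm. The function $V(x)=xW(x)$ satisfies $|V(x)|\le C\min(x,x^\rho)$. Therefore $\sum_nV(t\tilde w_n)=O(t^\rho)=o(t^\sigma)$. The same bound gives $V(z^{-1/\sigma})$ a decreasing integrable majorant on $(0,\infty)$, so its Riemann sums converge:
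\[
t^{-\sigma}\sum_nV(tw_n)\to\int_0^\infty V(z^{-1/\sigma})\,dz=\sigma\int_0^\infty W(x)x^{-\sigma}dx.
\]
The last integral tends to $+\infty$ as $\sigma\uparrow1$, because $W(0)>0$ and $W(x)=O(x^{\rho-1})$. Fix $\sigma$ for which it is positive. Then (\ref{B1}) follows from (\ref{Wsum}).

\smallskip
\emph{Step 3: a third order.}
Multiply $w,\tilde w$ by a small common constant. With $u,v$ from Step 1, form
\[
a=(u,w),\qquad b=(v,w),\qquad\tilde a=(u,\tilde w),\qquad\tilde b=(v,\tilde w),
\]
and normalize all four sequences by a common factor. The pairs $(a,b)$ and $(\tilde a,\tilde b)$ lie in $\mathcal P_{\rm fin}$ and satisfy (\ref{B}) with the same $B$. The difference $\Lambda_b'-\Lambda_{\tilde b}'$ satisfies (\ref{B1}) with a new $B_1\ne0$.

For $0\le s\le1$ let $F_s(t)=\Lambda_b(t)+sBt^\rho$. Uniformly in $s$ we have $F_s''(t)\sim dq(q-1)t^{q-2}$, so these functions are strictly convex on a common half-line $[t_*,\infty)$. Put $F_s^*(x)=\sup_{t\ge t_*}\{tx-F_s(t)\}$. For large $x$ define $x_s$ and $t_s$ by
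\[
F_s^*(x_s)=I_b(x),\qquad F_s'(t_s)=x_s.
\]
Then $x_0=x$, and $x_s\sim x$, $t_s\sim\tau=\tau(x)$ uniformly in $s$. The argument for (\ref{sandwich}) gives $F_1^*=I_a+o(1)$, so $x_1=T_{ab}(x)+o(1/\tau)$. Differentiating the first equation in $s$ gives $t_s\dot x_s-Bt_s^\rho=0$, that is, $\dot x_s=Bt_s^{\rho-1}$.

Define $\tilde x_s,\tilde t_s$ in the same way from $\tilde b$, with the same $x$, and put $z_s=x_s-\tilde x_s$. Uniformly in $s$,
\begin{align*}
z_s&=F_s'(t_s)-F_s'(\tilde t_s)+(\Lambda_b'-\Lambda_{\tilde b}')(\tilde t_s)\\
&=(1+o(1))\,dq(q-1)\tau^{q-2}(t_s-\tilde t_s)+(B_1+o(1))\tau^{\sigma-1}.
\end{align*}
Let $C_0=B(\rho-1)/(dq(q-1))$, which is not zero since $\rho\neq1$. By the mean value theorem,
\[
\dot z_s=B\big(t_s^{\rho-1}-\tilde t_s^{\,\rho-1}\big)=(C_0+o(1))\,\tau^{\rho-q}\big(z_s-(B_1+o(1))\tau^{\sigma-1}\big).
\]
We have $z_0=0$ and $\tau^{\rho-q}\to0$. Integrating, we first get $\max_s|z_s|=o(\tau^{\sigma-1})$, and then $z_1\sim-C_0B_1\tau^{\rho+\sigma-q-1}$. As $\rho+\sigma\ge q$, errors of size $o(1/\tau)$ are negligible, and
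\[
T_{ab}(x)-T_{\tilde a\tilde b}(x)\sim-C_0B_1\tau(x)^{\rho+\sigma-q-1}.
\]
So the $h$-affine map $T_{\tilde a\tilde b}^{-1}T_{ab}$ has order $(p-1)(\rho+\sigma-q-1)$. This is at least $1-p$ and is smaller than $(p-1)(\rho-1)$. We have found three different orders, which contradicts Lemma \ref{three}.
\end{proof}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
Here we compare the conditions on the weights. Put $\Pi_N=\prod_{n\le N}a_n/b_n$. We have $\prod_n\max(1,ta_n)=\max_{N\ge0}t^Na_1\cdots a_N$, and the maximum is attained at $N=N_a(\log t)$. The same holds for $b$, so
\begin{equation}\label{products}
\Pi_{N_b(\log t)}\le R(t)\le\Pi_{N_a(\log t)}.
\end{equation}
Thus, if $\prod a_n/b_n$ converges, then $R(t)$ tends to its value and $R$ is slowly varying.

Let $u_n=a_n/b_n$. Condition (\ref{glycond}) implies that $\sum\log u_n$ converges. Theorem 2.1 of \cite{GLY} assumes instead that $\prod(2-u_n)$ and $\prod(2-1/u_n)$ converge. Since $(2-u)(2-1/u)=1-2(u-1)^2/u$, this gives $\sum(u_n-1)^2<\infty$, and then (\ref{glycond}). So Theorems 2.1 and 2.2 of \cite{GLY} are both contained in Corollary \ref{examples}(i).

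Regular variation of $R$ is strictly weaker than convergence of the product. Suppose that $a,b$ are normalized and that, for some $\delta>1$,
\[
b_n\sim Cn^{-\delta},\qquad\frac{a_n}{b_n}=1+\frac{\delta\theta+o(1)}n.
\]
Then $\Pi_N$ is regularly varying with index $\delta\theta$, and $N_a(\log t)\sim N_b(\log t)\sim(Ct)^{1/\delta}$. By (\ref{products}), $R$ is regularly varying with index $\theta$. For such $b$ and $X=|Z|$, the condition $a_n/b_n=1+o(1/n)$ therefore makes the two tails equivalent, and $o(1/n)$ cannot be replaced by $O(1/n)$.

Finally, we show that the interlacing assumption in Theorem \ref{converse} cannot be omitted. For each $j\ge10$, let $b$ contain $2j$ copies of $e^{-j}$, and let $a$ contain $j$ copies of each of $e^{-j+1/j}$ and $e^{-j-1/j}$. Add one first term to each sequence to make $\|a\|_2=\|b\|_2=1$. With $\zeta$ as in the proof of Theorem \ref{converse}, a second difference estimate gives
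\[
|\Lambda_a(e^s)-\Lambda_b(e^s)|\le o(1)+\sum_{j\ge10}\frac1j\sup_{|u-s+j|\le1}|\zeta'(u)|\to0.
\]
So the tails are equivalent by (\ref{criterion}). On the other hand, $R(e^j)/R(e^{j+1/2})=e$ for all large $j$, and $R$ is not slowly varying.

\end{document}
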